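# ON ADAPTIVE STOCHASTIC APPROXIMATION OF CLOSED SETS IN HILBERT SPACE

Claude

*Autonomous unpublished manuscript*

**1. Introduction and summary.** Let $M$ map a Hilbert space $H$ into itself, let $\Theta$ be its set of zeros, and let $d(x)$ be the distance from $x$ to $\Theta$. At any chosen point $X_t$ we may observe a vector $Y_t$ with mean $M(X_t)$. The Robbins–Monro procedure [14] uses gains $a_t\ge 0$, fixed in advance, and puts

$$X_{t+1}=X_t-a_tY_t. \tag{1}$$

Venter [15], extending Dvoretzky [5], regarded convergence theorems for such processes as statements about attraction to a subset of $H$, and proved them for balls and points. His rates rest on a one-sided inequality which, for a general closed set, reads

$$(M(x),x-p)\ge \mu\, d(x)^2,\qquad p \text{ a point of } \Theta \text{ nearest to } x. \tag{2}$$

For gradients this is now called the restricted secant inequality [17], and conditions of this kind are used for models with many solutions [11]. Suppose that the error variance and the initial distance are bounded and that $M$ grows at most linearly, as in (3) below. Then $n$ steps with gains tuned to $\mu$ give a mean square distance of order $1/(n\mu^2)$.

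Since $\mu$ is seldom known, much later work has sought procedures that tune themselves. For an isolated zero of a smooth function this can be done with no asymptotic loss [16], [10], [13]. For uniformly convex minimization Juditsky and Nesterov [8] lose a logarithmic factor (see also [18]). For strongly convex minimization Carmon and Hinder [1] lose only doubly logarithmic factors.

We determine, up to absolute constant factors, all the worst-case risk functions attainable under (2) and (3) when $\Theta$ is an arbitrary closed set and $H$ is infinite dimensional (Theorem 2). Every procedure behaves as though it had divided its $n$ observations beforehand among the intervals $2^{-i-1}<\mu\le 2^{-i}$ and could use only the share allotted to the true interval. Every such division is realized by (1). There are two consequences.

First, any procedure, however adaptive, is matched to within a constant factor, for all $\mu$ simultaneously, by a single Robbins–Monro procedure with nonrandom gains. This covers data-dependent gains such as Kesten's [9], as well as averaging, momentum, matrix gains and randomization.

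Second, knowing only that $\mu'\le\mu\le\mu''$, where $n^{-1/2}\le\mu'\le\mu''\le1$, costs a factor of exact order $\log(2\mu''/\mu')$. Knowing nothing about $\mu\in(0,1]$ costs a factor of order $\log n$.

Theorem 3 gives the corresponding sample size formula for any family of drift conditions lying between two powers and imposed outside a small neighborhood of $\Theta$. Theorem 4 gives a similar lower bound for an unknown initial distance, even when $\Theta$ is an affine subspace. All the lower bounds use functions $M$ which are not gradients, and those of Theorems 1–3 use nonconvex sets.

The main contribution is the lower bound of Theorem 1. Our upper bounds use gains that change by stages, a familiar device [6], [8]. The closest earlier lower bounds known to us are [7] and [2]. The first shows that gradient descent is optimal under (2) and an upper bound on the gradient, with exact observations and known constants. The second finds the cost of an unknown initial distance or Lipschitz constant in convex minimization.

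**2. Preliminaries.** The space $H$ is real, separable and infinite dimensional. All maps are taken to be measurable. The letter $K$ denotes positive constants which may change from line to line and are absolute unless otherwise stated. We write $[z]_r$ for the number in $[-r/2,r/2)$ congruent to $z$ modulo $r$.

A *problem* consists of a map $M:H\to H$, whose zero set $\Theta$ is closed and nonempty, and a Markov kernel giving for each $x$ the law of an observation $Y$ with mean $M(x)$. Every problem is assumed to satisfy

$$d(0)\le1,\qquad \|M(x)\|^2\le 1+d(x)^2,\qquad E\|Y-M(x)\|^2\le1. \tag{3}$$

For $0<\mu\le1$, let $\mathcal D(\mu)$ be the class of problems in which every $x$ has a nearest point $p\in\Theta$ satisfying (2).

A *procedure with $n$ observations* chooses $X_t$, $1\le t\le n+1$, as any function of $Y_1,\dots,Y_{t-1}$ and an independent random element $\omega$. Given the past, $Y_t$ is an observation at $X_t$. The final estimate is $X_{n+1}$, and the *risk function* is

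$$R(\mu)=\sup_{\mathcal D(\mu)}E\,d(X_{n+1})^2 .$$

A *Robbins–Monro procedure* is (1) with $X_1=0$ and nonrandom gains. We need four lemmas.

**LEMMA 1.** *Let $0<\rho\le1$ and $0<h\le1$. Suppose that every $x$ with $d(x)>\rho$ has a nearest point $p$ with $(M(x),x-p)\ge h\,d(x)$. Run (1) for $T$ steps from a fixed point, with $\sigma^2=\sum a_t^2\le1$, and put $V_t=(d(X_t)-\rho)^+$. Then*

$$EV_{T+1}^2\le e^2(V_1^2+4\sigma^2). \tag{4}$$

*If the gains are equal and positive and $h^2T\ge1$, then also*

$$EV_{T+1}\le K(\sigma+V_1^2/\sigma)(h^2T)^{-1/6}. \tag{5}$$

PROOF. If $V_t=0$, put $p'=X_t$. Otherwise let $p$ be the nearest point given for $X_t$, and put $p'=X_t-V_t(X_t-p)/d(X_t)$. In both cases $d(p')\le\rho$, so $V_{t+1}\le\|X_{t+1}-p'\|$. By (3), $E[\|Y_t\|^2\mid X_t]\le 4+2V_t^2$. Expanding the square gives

$$E[V_{t+1}^2\mid X_t]\le(1+2a_t^2)V_t^2-2a_thV_t+4a_t^2. \tag{6}$$

Dropping the negative term and iterating proves (4), and the same bound for each $EV_t^2$.

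Now let $a_t=a$. Summing (6) gives $ah\sum_{t\le T}EV_t\le K(V_1^2+\sigma^2)$. Applying (4) conditionally at time $t$, with Jensen's inequality, gives

$$EV_{T+1}\le e\,[EV_t+2a(T+1-t)^{1/2}].$$

Average this over the last $k$ values of $t\le T$ to get

$$EV_{T+1}\le K[(V_1^2+\sigma^2)/(ahk)+ak^{1/2}].$$

The number $T(h^2T)^{-1/3}$ lies in $[1,T]$. Taking its ceiling for $k$ yields (5).

**LEMMA 2.** *For real numbers $\beta_1,\dots,\beta_n$ and $r>0$ define*

$$\tau_t=\Big(\sum_{s\ge t}\beta_s^2\Big)^{1/2},\qquad S(r)=\sum_{t:\ \tau_t<r}|\beta_t|. \tag{7}$$

(a) *We have $\sum_{l=-\infty}^{\infty}(2^{-l}S(2^l))^2\le4n$.*

(b) *Let $u,\xi_1,\dots,\xi_n$ be independent, with $u$ uniform on $[0,r)$ and the $\xi_t$ standard normal. Let $\eta_t$ be a function of $u,\xi_1,\dots,\xi_{t-1}$ with $|\eta_t|\le h$. For a constant $z$ put*

$$Z=z+u+\sum_t\beta_t(\xi_t+\eta_t).$$

*Then the law of $Z$ has no atoms. If $hS(r)\le r/32$, then $P(|[Z]_r|\le r/32)\le1/4$.*

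PROOF. (a) Let $n_k$ be the number of $t$ with $2^{k-1}\le\tau_t<2^k$. The sum of $\beta_t^2$ over these $t$ is at most $4^k$, so the sum of $|\beta_t|$ is at most $2^kn_k^{1/2}$. Hence

$$2^{-l}S(2^l)\le\sum_{k\le l}2^{k-l}n_k^{1/2}.$$

Since $\sum n_k\le n$, Young's inequality for convolutions gives the result.

(b) If all $\beta_t$ vanish, $Z$ is uniform. Otherwise let $t$ be the last index with $\beta_t\ne0$. Given $u,\xi_1,\dots,\xi_{t-1}$, the variable $Z$ is normal and nondegenerate. Thus there are no atoms.

Let $Z'$ be $Z$ with the terms $\beta_t\eta_t$ deleted for all $t$ such that $\tau_t<r$. Then $|Z-Z'|\le hS(r)$. It is therefore enough to show that $[Z']_r$ has density at most $2/r$, since this gives $P(|[Z']_r|\le r/16)\le1/4$.

If $\tau_1<r$, then $Z'=z+u+\sum\beta_t\xi_t$, and $[Z']_r$ is uniform. Otherwise let $s$ be the last index with $\tau_s\ge r$. Given $u,\xi_1,\dots,\xi_{s-1}$, the variable $Z'$ is a constant plus $\sum_{t\ge s}\beta_t\xi_t$. Its conditional density $g$ is normal with standard deviation at least $r$. Since $g$ is unimodal,

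$$\sum_k g(y+kr)\le r^{-1}+\max g\le2/r$$

for every $y$. This completes the proof.

For the next lemma put $q=2n+1$. Let $H_0$ be a Euclidean space of dimension greater than $q$, and let $F$ map $H_0$ into itself. Let the errors $U_t$ have a common law which gives no mass to any affine subspace of dimension at most $q$. Let the $g_t$ be centered Gaussian vectors whose covariance is a fixed positive multiple of the identity. All these vectors are independent. A *span rule* generates $v_1,\dots,v_q$ and $x_1,\dots,x_{n+1}$ by

$$v_{2t-1}=g_t,\qquad x_t=\sum_{i<2t}b_{ti}v_i,\qquad v_{2t}=F(x_t)+U_t. \tag{8}$$

Here the coefficients $b_{ti}$ are functions of the Gram matrix of $v_1,\dots,v_{2t-1}$ and of an independent random element $\omega'$. We define them to be zero at matrices that are not positive definite.

**LEMMA 3.** *For every procedure on $H_0$ with $n$ observations there is a span rule, not depending on $F$, with the following property. Let $O$ be a uniformly distributed orthogonal map, independent of everything else, and run the procedure with*

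$$Y_t=O(F(O^{-1}X_t)+U_t).$$

*Then $(O^{-1}X_t)_{t\le n+1}$ has the same law as $(x_t)_{t\le n+1}$ in (8).*

PROOF. We construct orthonormal systems $(e_i)$ and $(f_i)$ with $Oe_i=f_i$. At step $i=2t-1$, choose by a fixed rule a unit vector $f_i$, orthogonal to its predecessors, such that $X_t$ lies in the span of $f_1,\dots,f_i$. Put $e_i=O^{-1}f_i$. At step $i=2t$, let $e_i$ be the normalized component of $O^{-1}Y_t$ orthogonal to $e_1,\dots,e_{i-1}$. This component is a.s. nonzero. Put $f_i=Oe_i$.

Condition on $\omega$, the errors and the pairs already constructed. By the invariance of Haar measure and induction, $O$ then acts as a uniformly distributed isometry between the orthogonal complements of the two systems. So each $e_{2t-1}$ and each $f_{2t}$ is conditionally uniform on the unit sphere orthogonal to its predecessors. The joint law is therefore unchanged if we obtain $e_{2t-1}$ by orthonormalizing $g_t$, and $f_{2t}$ by orthonormalizing another independent Gaussian vector $g_t'$. Let $\omega'$ consist of $\omega$ and the $g_t'$.

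In this version $(e_i)$ is the Gram–Schmidt orthonormalization of $(v_i)$. The coordinates of $Y_t$ in the system $(f_i)$ equal those of $v_{2t}$ in the system $(e_i)$, and these are determined by the Gram matrix. By induction, $X_t$ and $f_1,\dots,f_{2t-1}$ are functions of $\omega'$ and the Gram matrix of $v_1,\dots,v_{2t-1}$. Thus $x_t=\sum_{i<2t}(X_t,f_i)e_i$ has the form (8).

Call a map $A$ of the symmetric $q\times q$ matrices into themselves *triangular* if the entries $(i,i')$, $i'\le i$, of $A(G)$ depend only on the leading $(i-1)\times(i-1)$ block of $G$. The equation $G=W+A(G)$ then has a unique solution, found row by row.

**LEMMA 4.** *Let $W$ be the Gram matrix of $q$ independent standard normal vectors in $\mathbb R^m$, where $m>q$. Let $A$ and $A'$ be triangular, with $\|A(G)-A'(G)\|\le C$ for all $G$. Then the total variation distance between the solutions of $G=W+A(G)$ and $G'=W+A'(G')$ is at most a number $\lambda_m(C)\le1$ which depends only on $q$, $m$ and $C$. For fixed $q$ and $C$, $\lambda_m(C)\to0$ as $m\to\infty$.*

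PROOF. Let $\varphi$ be the Wishart density of $W$. By Fubini's theorem, applied row by row, the bijection $G\mapsto G-A(G)$ preserves Lebesgue measure. Hence the two solutions have densities $\varphi(G-A(G))$ and $\varphi(G-A'(G))$. After the change of variable $W=G-A'(G)$, their distance is at most

$$\lambda_m(C)=E\sup_{\|\Delta\|\le C}\big(1-\varphi(W-\Delta)/\varphi(W)\big)^+ .$$

At a positive definite matrix $V$ the gradient of $\log\varphi$ is $\frac12((m-q-1)V^{-1}-I)$. Since $W/m\to I$ in probability, this gradient tends to zero in probability, uniformly over $\|V-W\|\le C$. Bounded convergence gives $\lambda_m(C)\to0$.

REMARKS. The quantity $V_t$ in Lemma 1 is the one used in Venter's mean square theorem. Rotating a problem to confine an algorithm to a span goes back to [12], and Lemma 3 is a reduction of the type used in [4]. Lemma 4 will serve to leave out one coordinate, as in the cavity method. A different reduction of high dimensional first order methods to scalar problems is given in [3].

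**3. Main results.** For $\mu>0$ and $0<r\le1$, let $\mathcal L(\mu,r)$ be the class of problems such that $\|M\|\le1$ and $d\le r$ everywhere, (2) holds with equality at every $x$, and the error $Y-M(x)$ has a Gaussian law not depending on $x$. By Lemma 1, when $\mu r\le 2$, a number of observations of order $(\mu r)^{-2}$ suffices to come within a small fixed fraction of $r$ of the target. Our first theorem says that the costs of doing this at different scales must be added.

**THEOREM 1.** *Let $r_1,\dots,r_J\le1$ be distinct integer powers of $2$, and let $\mu_1,\dots,\mu_J>0$ satisfy*

$$\sum_j(\mu_jr_j)^2\le4. \tag{9}$$

*Suppose that one procedure with $n$ observations satisfies*

$$P(d(X_{n+1})\le r_j/128)\ge3/4 \tag{10}$$

*for every $j$ and every problem in $\mathcal L(\mu_j,r_j)$. Then*

$$n\ge2^{-14}\sum_j(\mu_jr_j)^{-2}. \tag{11}$$

PROOF. We construct one field that is attracted to $J$ different sets. After a random rotation the procedure acts on a typical coordinate like a linear rule with fixed coefficients, to which Lemma 2 applies.

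*The field.* Let $H_0$ be the space of real arrays $x=(x_{jk})$ with rows $j=0,1,\dots,J,*$ and columns $k=1,\dots,m$. Its inner product is $m^{-1}\sum x_{jk}y_{jk}$. The integer $m>q$ will be chosen below.

Identify $H_0$ with a subspace of $H$. A problem on $H_0$ extends to $H$ by composition with the orthogonal projection onto $H_0$. This adds $H_0^\perp$ to the zero set and preserves all our conditions. We may thus project the points $X_t$ and regard the procedure as one on $H_0$.

For $1\le j\le J$ let the $u_{jk}$ be independent and uniform on $[0,r_j)$. Put

$$z_{jk}(x)=x_{0k}+x_{jk}+u_{jk},\qquad \Theta_j=\{x:\ [z_{jk}(x)]_{r_j}=0\text{ for all }k\}.$$

A point $p_j\in\Theta_j$ nearest to $x$ is obtained by subtracting $\frac12[z_{jk}(x)]_{r_j}$ from both $x_{0k}$ and $x_{jk}$. The distance $d_j$ to $\Theta_j$ therefore satisfies

$$d_j(x)^2=\frac1{2m}\sum_k[z_{jk}(x)]_{r_j}^2\le r_j^2/8. \tag{12}$$

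Define $F(x)$ to be zero in rows $0$ and $*$, and put

$$F(x)_{jk}=\mu_j[z_{jk}(x)]_{r_j},\qquad 1\le j\le J.$$

By (9), $\|F\|\le1$ and each entry of $F$ is at most $1$ in absolute value. Since $x-p_j$ vanishes outside rows $0$ and $j$,

$$(F(x),x-p_j)=\mu_jd_j(x)^2\qquad\text{for all }x\text{ and all }j. \tag{13}$$

Let the error $U_t$ have independent $N(0,\frac14)$ entries in rows $0$ and $*$, and zeros elsewhere. Then $E\|U_t\|^2=\frac12$. Let $g_t$ have independent $N(0,\frac14)$ entries in all rows. Run the span rule of Lemma 3 on $F$, and let $b$ be the resulting array of coefficients.

*The coefficients are almost independent of any one column.* Let $\zeta_k$ consist of the $u_{jk}$ and the entries in column $k$, rows $0,\dots,J$, of all the $U_t$ and $g_t$. The $\zeta_k$ are independent, with a common law not depending on $m$. Since $F$ acts on each column separately, the entries in column $k$, rows $0,\dots,J$, of all the $v_i$ and $x_t$ are functions of $(b,\zeta_k)$. These functions are the same for every $k$.

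Let $G$ be $4m$ times the Gram matrix of $v_1,\dots,v_q$. Then

$$G=W+\sum_{k=1}^mA(b,\zeta_k),\qquad b=b(G,\omega'). \tag{14}$$

Here $W$ is the contribution of row $*$. It has the law in Lemma 4 and is independent of $\omega'$ and the $\zeta_k$. The matrix $A(b,\zeta_k)$ is the contribution of the remaining entries of column $k$.

Because the entries of $F$ are bounded, $\|A(b,\zeta_k)\|\le C(\zeta_k)$ for a finite function $C$ which depends on neither $b$ nor $m$. The vector $v_i$ uses only coefficients determined by the Gram matrix of its predecessors. Hence each term of the sum in (14) is triangular as a function of $G$. Equation (14) is symmetric in the $\zeta_k$, so the law of $(b,\zeta_k)$ does not depend on $k$.

Let $G'$ solve (14) with the term $k=1$ omitted, and put $b'=b(G',\omega')$. Then $b'$ is independent of $\zeta_1$. Apply Lemma 4 conditionally on $\omega'$ and all the $\zeta_k$. It shows that the total variation distance between $(b,\zeta_1)$ and $(b',\zeta_1)$ is at most $E\lambda_m(C(\zeta_1))$. This bound does not involve the procedure, and it tends to zero. Fix $m$ so large that it is at most $1/24$. Write $P'$ for probabilities, and $E'$ for expectations, when column $1$ is computed from $(b',\zeta_1)$.

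Under $P'$, condition on $b'$ and on the entries of the $g_t$ contained in $\zeta_1$. By (8),

$$z_{j1}(x_{n+1})=z+u_{j1}+\sum_{t=1}^n\beta_t(\xi_t+\eta_t), \tag{15}$$

where $z$ is a constant depending on $j$, and

$$\beta_t=\tfrac12b'_{n+1,2t},\qquad \xi_t=2(U_t)_{01},\qquad \eta_t=2\mu_j[z_{j1}(x_t)]_{r_j}.$$

Each $z_{j1}(x_t)$ has an expression of the same form with $t-1$ terms in the sum. By induction, $\eta_t$ is a function of $u_{j1},\xi_1,\dots,\xi_{t-1}$. Also $|\eta_t|\le\mu_jr_j$, so Lemma 2(b) applies. The essential point is that the $\beta_t$ do not depend on $j$.

*The procedure must approach each $\Theta_j$.* By the absence of atoms, the event that $[z_{j1}(x_t)]_{r_j}=0$ for some $t$ has $P'$-probability zero. Hence the probability that some $x_t$ lies in $\Theta_j$ is at most $1/24$. Choose $\theta>0$ so small that

$$P(\min_t d_j(x_t)<\theta)\le1/12\qquad\text{for every }j. \tag{16}$$

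Form $M_j(x)$ from $F(x)$ by multiplying all rows other than row $j$ by $\min(1,d_j(x)/\theta)$. The zero set of $M_j$ is exactly $\Theta_j$, and (13) holds for $M_j$ and this $j$. For every value of $O$ and the $u_{jk}$, the function $OM_jO^{-1}$ with errors $OU_t$ is therefore a problem in $\mathcal L(\mu_j,r_j)$.

With the same randomization and errors, the runs on $OM_jO^{-1}$ and on $OFO^{-1}$ agree until an observation is taken within $\theta$ of $O\Theta_j$. Average (10) over $O$ and the $u_{jk}$. Lemma 3 and (16) then give

$$P(d_j(x_{n+1})\le r_j/128)\ge\tfrac34-\tfrac1{12}.$$

On this event, by (12), the proportion of columns with $|[z_{jk}(x_{n+1})]_{r_j}|>r_j/32$ is at most $1/8$. Using the symmetry of the columns and then the bound on total variation, we obtain

$$P'(|[z_{j1}(x_{n+1})]_{r_j}|\le r_j/32)\ge\tfrac34-\tfrac1{12}-\tfrac18-\tfrac1{24}=\tfrac12 .$$

*Summing over the scales.* Let $S$ be formed from the $\beta_t$ in (15). By Lemma 2(b), the last probability is at most $\frac14+P'(\mu_jr_jS(r_j)>r_j/32)$. Consequently

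$$E'(S(r_j)/r_j)^2\ge\tfrac14(32\mu_jr_j)^{-2}.$$

By Lemma 2(a), the left sides have sum at most $4n$. This proves (11).

REMARKS. The sets $\Theta_j$ have points in common, so the $J$ requirements are compatible. The cost comes from the shared row $0$. A correction at a coarse scale brings in errors that undo the work done at all finer scales.

We now describe the attainable risk functions. An *allocation* is a sequence $w=(w_0,w_1,\dots)$ of nonnegative numbers with $\sum w_i\le1$. With the convention $1/0=\infty$, put

$$B_n(\mu,w)=\min\Big\{1,\frac1{nw_i\mu^2}\Big\}\qquad\text{for }2^{-i-1}<\mu\le2^{-i}. \tag{17}$$

**THEOREM 2.** *There is an absolute constant $K$ such that the following hold for every $n\ge1$.*

(a) *For every allocation $w$ there is a Robbins–Monro procedure with $n$ observations such that $R(\mu)\le KB_n(\mu,w)$ for all $0<\mu\le1$.*

(b) *For every procedure with $n$ observations there is an allocation $w$ such that $R(\mu)\ge K^{-1}B_n(\mu,w)$ for all $0<\mu\le1$.*

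*Hence, given any procedure, there is a Robbins–Monro procedure with the same number of observations whose risk is at most $K^2$ times as large at every $\mu$.*

PROOF. (a) Put $\nu_i=2^{-i-1}$, and call $i$ active if $nw_i\nu_i^2\ge4$. Only finitely many indices are active. If $i$ is not active, then $B_n(\mu,w)\ge1/16$ on $(\nu_i,2\nu_i]$, so there we need only a bounded risk. If no index is active, take all gains zero.

For active $i$, let $k_i\ge0$ be the largest integer with $4^{k_i}\le nw_i\nu_i^2/4$. Let $L=\max k_i$ and define

$$N_k=\sum_{i:\,k_i=k}4^k\nu_i^{-2},\qquad T_l=\Big\lceil\sum_{k\ge l}2^{l-k}N_k\Big\rceil,\quad 0\le l\le L.$$

The sum inside the ceiling is at least $1$, since $N_L\ge4^L$. Therefore $\sum T_l\le4\sum N_k\le n$. Use stages $l=0,\dots,L$ in this order, stage $l$ consisting of $T_l$ steps with gain $2^{-l}T_l^{-1/2}$. Any remaining gains are zero. Thus $\sum a_t^2\le4/3$.

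Expanding $\|X_{t+1}-p\|^2$ and using (2) and (3), we have

$$E\,d(X_{t+1})^2\le\exp(a_t^2-2\mu a_t)\,E\,d(X_t)^2+2a_t^2 .$$

Let $D_l=2^{-l}T_l^{1/2}$ be the sum of the gains in stage $l$, and let $D_{L+1}=0$. Iteration gives

$$R(\mu)\le e^{4/3}\Big[e^{-2\mu D_0}+2\sum_{l=0}^L4^{-l}e^{-2\mu D_{l+1}}\Big]. \tag{18}$$

In particular $R(\mu)\le K$ for all $\mu$.

Now let $\mu\in(\nu_i,2\nu_i]$ with $i$ active, and write $k=k_i$. For $l\le k$ we have $T_l\ge2^{l+k}\nu_i^{-2}$, so $\mu D_l\ge2^{(k-l)/2}$. Then (18) yields

$$R(\mu)\le K4^{-k}\Big[1+\sum_{s\ge0}4^s\exp(-2\cdot2^{s/2})\Big]\le K4^{-k}.$$

By the choice of $k_i$, $4^{-k}\le64/(nw_i\mu^2)$. This proves (a).

(b) Put $\mu_i=2^{-i}$ and $I=\{i\ge0:R(\mu_i)\le2^{-16}\}$. We have $\mathcal L(\mu_i,r)\subset\mathcal D(\mu_i)$. By Chebyshev's inequality, (10) therefore holds on $\mathcal L(\mu_i,r)$ whenever $256R(\mu_i)^{1/2}\le r\le1$. Theorem 1 with $J=1$ shows that $R(\mu_i)>0$, since otherwise $r$ could be arbitrarily small.

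For $i\in I$, let $r_i$ be the least power of $2$ in this range, so that $r_i<512R(\mu_i)^{1/2}$. Take a finite subset of $I$. Among its indices with a common value of $r_i$, retain only the largest. This retains at least three quarters of $\sum(\mu_ir_i)^{-2}$. The retained pairs satisfy (9), because $\sum\mu_i^2\le4/3$. Applying Theorem 1 and letting the subset increase to $I$, we get, with an absolute constant $K_1$,

$$\sum_{i\in I}\frac1{n\mu_i^2R(\mu_i)}\le K_1. \tag{19}$$

Put $w_i=1/(K_1n\mu_i^2R(\mu_i))$ for $i\in I$, and $w_i=0$ otherwise. This is an allocation. If $\mu_i/2<\mu\le\mu_i$, then $\mathcal D(\mu_i)\subset\mathcal D(\mu)$, and so $R(\mu)\ge R(\mu_i)$. The last quantity is at least $1/(4K_1nw_i\mu^2)$ when $i\in I$, and at least $2^{-16}$ otherwise. This proves (b).

**COROLLARY.** *If $n^{-1/2}\le\mu'\le\mu''\le1$, then*

$$K^{-1}\log\frac{2\mu''}{\mu'}\ \le\ \inf\ \sup_{\mu'\le\mu\le\mu''}n\mu^2R(\mu)\ \le\ K\log\frac{2\mu''}{\mu'}, \tag{20}$$

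*the infimum being over all procedures with $n$ observations. If the supremum is taken over $0<\mu\le1$, the same bounds hold with $\log 2n$ in place of $\log(2\mu''/\mu')$.*

PROOF. Let $J$ be the number of intervals $(2^{-i-1},2^{-i}]$ that meet $[\mu',\mu'']$. It is of order $\log(2\mu''/\mu')$. Giving each of these intervals weight $1/J$ proves the upper bound.

For the lower bound, take the allocation of Theorem 2(b). Let $Q$ be the supremum of $n\mu^2B_n(\mu,w)$ over $[\mu',\mu'']$. Then $Q\ge1$. Each of the $J$ intervals either has $w_i\ge1/Q$ or meets $[n^{-1/2},(Q/n)^{1/2}]$. Hence $J\le Q+2+\log_4Q\le4Q$, which proves (20).

For the last assertion, take $\mu'=n^{-1/2}$ and $\mu''=1$, and note that $n\mu^2B_n(\mu,w)\le1$ when $\mu<n^{-1/2}$.

REMARKS. The loss persists as $n\to\infty$ with $\mu$ fixed. For any sequence of procedures with risks $R_n$, put $s_i=\limsup_n n4^{-i}R_n(2^{-i})$. An index with $s_i<\infty$ belongs to $I$ for all large $n$. So (19) and Fatou's lemma give

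$$\sum_i 1/s_i\le K_1.$$

Conversely, by Theorem 2(a), every sequence with $\sum1/s_i\le1$ is attained up to a constant factor. Thus $s_i=O(i^{1+\epsilon})$ is possible for every $\epsilon>0$, while $s_i=O(i)$ is impossible.

We turn to drift that need not be linear in the distance. As in Venter's conditions, the drift is restricted only outside a neighborhood of the target. Fix $0<\alpha\le\alpha'<\infty$. A *modulus* is a positive nondecreasing function $c$ on $(0,\infty)$ with $c(1)\le1$ and

$$(s/r)^{\alpha}\le c(s)/c(r)\le(s/r)^{\alpha'},\qquad 0<r\le s\le1. \tag{21}$$

Let $\mathcal D(c,\epsilon)$ be the class of problems in which every $x$ with $d(x)>\epsilon$ has a nearest point $p$ with

$$(M(x),x-p)\ge d(x)\,c(d(x)).$$

For a nonempty family $\mathcal F$ of pairs $(c,\epsilon)$, put

$$N_k=\sup\{c(\epsilon)^{-2}:\ (c,\epsilon)\in\mathcal F,\ 2^{-k-1}<\epsilon\le2^{-k}\},\qquad N(\mathcal F)=\sum_kN_k, \tag{22}$$

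an empty supremum being zero. Fix $0<\delta\le1/4$. Let $n(\mathcal F)$ be the least $n$, possibly infinite, for which some procedure satisfies $P(d(X_{n+1})>2\epsilon)\le\delta$ for every $(c,\epsilon)\in\mathcal F$ and every problem in $\mathcal D(c,\epsilon)$.

**THEOREM 3.** *There are positive constants $\epsilon_0$ and $K_2$, depending only on $\alpha$, $\alpha'$ and $\delta$, such that if $0<\epsilon\le\epsilon_0$ for all members of $\mathcal F$, then*

$$K_2^{-1}N(\mathcal F)\le n(\mathcal F)\le K_2N(\mathcal F).$$

*When $N(\mathcal F)$ is finite, the upper bound is attained by a Robbins–Monro procedure.*

PROOF. Take $\epsilon_0\le1/512$. For the lower bound, choose finitely many $k$ with $N_k>0$, and for each a pair $(c_k,\epsilon_k)$ occurring in (22). Put

$$r_k=256\cdot2^{-k},\qquad \mu_k=c_k(r_k)/\epsilon_k.$$

Then $2\epsilon_k\le r_k/128$ and $r_k<512\epsilon_k\le1$. If $\epsilon_k<d\le r_k$, then $\mu_kd\ge c_k(d)$. Hence $\mathcal L(\mu_k,r_k)\subset\mathcal D(c_k,\epsilon_k)$. By (21),

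$$\mu_kr_k\le512\,r_k^\alpha\qquad\text{and}\qquad\mu_kr_k\le512^{1+\alpha'}c_k(\epsilon_k).$$

The first inequality gives (9) once $\epsilon_0$ is small enough in terms of $\alpha$. The second, with Theorem 1, gives $n(\mathcal F)\ge K_2^{-1}\sum c_k(\epsilon_k)^{-2}$. Taking the supremum over our choices proves the lower bound.

For the upper bound let $N(\mathcal F)<\infty$. Each nonzero $N_k$ is at least $2^{2\alpha k}$, so there is a last one, $N_L$. With constants $\kappa\le1/2$ and $\Lambda\ge1$ to be chosen, use stages $l=0,\dots,L$. Stage $l$ consists of

$$T_l=\Big\lceil\Lambda\sum_{k\ge l}2^{-\alpha(k-l)}N_k\Big\rceil$$

steps with gain $\kappa2^{-l}T_l^{-1/2}$. The quantity inside the ceiling is at least $1$, so $\sum T_l\le2\Lambda(1-2^{-\alpha})^{-1}N(\mathcal F)$.

Fix $(c,\epsilon)\in\mathcal F$, with $2^{-k-1}<\epsilon\le2^{-k}$, and a problem in $\mathcal D(c,\epsilon)$. For $l\le k$ put $\rho_l=2^{k-l}\epsilon$, which lies in $(2^{-l-1},2^{-l}]$. By (21) and (22),

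$$c(\rho_l)^2T_l\ge\Lambda2^{\alpha(k-l)}.$$

Suppose that stage $l$ begins with $d\le3\rho_l$, as stage $0$ does. Apply (5) with $\rho=\rho_l$, $h=c(\rho_l)$ and $\sigma=\kappa2^{-l}$. By Markov's inequality, the stage ends with $d\le3\rho_l/2$, except with conditional probability at most

$$K\kappa^{-1}\Lambda^{-1/6}2^{-\alpha(k-l)/6}.$$

For $l<k$, this is the initial condition required for the next stage. Hence stage $k$ ends with $d\le3\epsilon/2$, except with probability at most $K\kappa^{-1}\Lambda^{-1/6}(1-2^{-\alpha/6})^{-1}$.

The squares of the remaining gains have sum at most $2\kappa^2\epsilon^2$. By (4) with $\rho=3\epsilon/2$, the conditional probability of finishing with $d>2\epsilon$ is at most $K\kappa^2$. Choose first $\kappa$ and then $\Lambda$ so that each of the two exceptional probabilities is at most $\delta/2$. This completes the proof.

REMARKS. For example, let $\mathcal F$ consist of the pairs with $c(r)=\mu\min(r,1)^\alpha$, $\mu\le1$, $\epsilon\le\epsilon_0$ and $c(\epsilon)=T^{-1/2}$. Each member alone needs a sample of order $T$. As $T\to\infty$, the whole family needs one of order $T\log T$. A logarithmic factor of the kind found in [8] is thus necessary for general closed sets.

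Our last theorem has convex targets, and the unknown scale is now the initial distance. For $0<h,r\le1$, let $\mathcal A(h,r)$ be the class of problems in which $\Theta$ is a closed affine subspace, $d(0)\le r$, $\|M\|\le1$, and $(M(x),x-p)\ge h\,d(x)$ for all $x$. When $r$ is known, (5) with $\rho=r/16$ and $\sigma=r$ shows that $Kh^{-2}$ observations reduce the distance to $r/8$ with probability at least $3/4$.

**THEOREM 4.** *Let $r_1,\dots,r_J\le1$ be distinct integer powers of $2$, and let $h_1,\dots,h_J>0$ satisfy $\sum h_j^2\le1/2$. Suppose that one procedure with $n$ observations satisfies $P(d(X_{n+1})\le r_j/8)\ge3/4$ for every $j$ and every problem in $\mathcal A(h_j,r_j)$. Then*

$$n\ge\frac1{1152}\sum_jh_j^{-2}.$$

PROOF. Use $H_0$, $U_t$ and $g_t$ from the proof of Theorem 1. Give rows the normalized norm, in which $\mathbf 1=(1,\dots,1)$ has length $1$. Let $z_j(x)$ be $r_j\mathbf 1$ plus the sum of rows $0$ and $j$ of $x$. Put $\Theta_j=\{z_j=0\}$, so that $d_j=\|z_j\|/\sqrt2$.

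Let row $j$ of $F(x)$ be $\sqrt2h_jz_j(x)/\|z_j(x)\|$, or zero if $z_j(x)=0$. Let rows $0$ and $*$ be zero. Then $\|F\|\le1$ and $(F(x),x-p_j)=h_jd_j(x)$, where $p_j$ is the projection of $x$ on $\Theta_j$. Let $M_j$ equal $F$ off $\Theta_j$ and zero on $\Theta_j$. Every rotation of the problem with function $M_j$ and errors $U_t$ belongs to $\mathcal A(h_j,r_j)$.

Run the span rule on $F$ and fix $j$. Let $\xi_t$ be twice row $0$ of $U_t$, and let $\eta_t$ be twice row $j$ of $F(x_t)$. Let $\tilde g_t$ be $\sqrt2$ times the sum of rows $0$ and $j$ of $g_t$. With $\beta_t=\frac12b_{n+1,2t}$, we have

$$z_j(x_{n+1})=r_j\mathbf 1+\tilde g+\sum_t\beta_t(\xi_t+\eta_t),\qquad \|\eta_t\|\le3h_j, \tag{23}$$

where $\tilde g$ lies in the span of the $\tilde g_t$. A similar formula holds for each $z_j(x_t)$. Since $\eta_t$ is a multiple of $z_j(x_t)$, induction shows that it lies in the span of $\mathbf 1$, the $\tilde g_s$ and $\xi_1,\dots,\xi_{t-1}$.

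The $2n+2$ vectors $\mathbf 1$, $\tilde g_t$, $\xi_t$ are a.s. linearly independent. Expand (23) in them. If $t$ is the last index with $\beta_t\ne0$, the coefficient of $\xi_t$ is $\beta_t$. If there is no such index, the coefficient of $\mathbf 1$ is $r_j$. Thus $z_j(x_{n+1})\ne0$, and in the same way no $x_t$ lies in $\Theta_j$. The runs on $F$ and $M_j$ therefore agree a.s. By Lemma 3 and the hypothesis,

$$P(\|z_j(x_{n+1})\|\le r_j/4)\ge3/4. \tag{24}$$

The Gram matrix of the $2n+2$ vectors tends to the identity in probability as $m\to\infty$. Choose $m$ so large that, with probability at least $3/4$, every combination of them has length at least half the Euclidean length of its coefficient vector.

On this event, delete from (23) the terms $\beta_t\eta_t$ with $\tau_t<r_j$. If $\tau_1<r_j$, the coefficient of $\mathbf 1$ in what remains is $r_j$. Otherwise, let $s$ be the last index with $\tau_s\ge r_j$. The coefficients of $\xi_s,\dots,\xi_n$ in what remains are then $\beta_s,\dots,\beta_n$. In both cases

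$$\|z_j(x_{n+1})\|\ge r_j/2-3h_jS(r_j).$$

Together with (24), this shows that $S(r_j)/r_j\ge1/(12h_j)$ with probability at least $1/2$. The $\beta_t$ do not depend on $j$, so Lemma 2(a) gives $\frac12\sum_j(12h_j)^{-2}\le4n$, as required.

**4. Concluding remarks.** The upper bounds use only the conditional mean and second moment of $Y_t$ given the past. They therefore remain true when, as in [15], the regression function is random and changes with time, provided that $\Theta$ is fixed and the stated inequalities hold at every step. The lower bounds already hold for fixed bounded functions with independent, identically distributed Gaussian errors of unknown covariance. Theorems 1 and 4 also hold in every finite dimension that is large enough in terms of $n$ and $J$.

The difficult problems depend on $n$, so our results do not conflict with the asymptotic efficiency of adaptive procedures at a fixed smooth problem. We have not determined the cost of an unknown $\mu$ in (2) when $M$ must be a gradient or $\Theta$ must be convex, and we have not sought the best constants.
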